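\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\0}{\mathbf{0}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bxi}{{\boldsymbol{\xi}}}
\newcommand{\btau}{{\boldsymbol{\tau}}}
\newcommand{\bth}{{\boldsymbol{\theta}}}
\newcommand{\bsig}{{\boldsymbol{\sigma}}}
\newcommand{\bOm}{{\boldsymbol{\Omega}}}
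\newcommand{\bLa}{{\boldsymbol{\Lambda}}}
\newcommand{\bGa}{\bar{\boldsymbol{\Gamma}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\T}{^{\top}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{center}
{\LARGE\bf Identifiability and root-$n$ estimation of unified skew-elliptical distributions with unknown generator and latent dimension\par}
\vskip 6mm
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
A unified skew-elliptical distribution is the law of $d$ components of an elliptical vector, given that $m$ unobserved components exceed certain thresholds. The family is known to be non-identifiable, since the latent variables can be permuted. We consider $d\ge2$, any $m$, an unknown density generator with unbounded support, and parameters satisfying an explicit condition which holds for almost every skewness matrix. We prove that no representation has fewer latent variables, and that those with $m$ latent variables have the same parameters up to a permutation and a scale factor. Under the same assumptions, a minimum distance estimator selects $m$ consistently and recovers these parameters at the rate $n^{-1/2}$. It needs no smoothness or moment condition, and it is asymptotically normal if the generator is positive. At such parameter values the unified skew-normal and skew-$t$ families have non-singular Fisher information. For $d=1$, an example with bounded support shows that not even the location is identifiable.
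\end{abstract}

\noindent
\emph{Keywords:} Density generator, Differential operator, Identifiability, Latent dimension, Minimum distance estimation, Selection distribution, Unified skew-normal distribution.

\section{Hidden Selection from an Elliptical Population}

\subsection{The general background}

Many families of asymmetric distributions arise from one mechanism: a unit of a symmetric population is recorded only if some unobserved variables pass a test. A normal population with $m$ threshold tests gives the unified skew-normal (SUN) family of \citet{AA06}. An elliptical population gives the skew-elliptical family of \citet{BD01} for one test at threshold zero, and the unified skew-elliptical (SUE) family of \citet{AG10} in general. For broad accounts, see \citet{ABG06} and \citet{AC14}.

Inference for these families is much less developed than their distribution theory. \citet{WAAG23} observed that the SUN and SUE families are non-identifiable for $m>1$, because the latent variables can be permuted. They proposed ordering constraints as a remedy and left the inferential problem for later work. \citet{WKAG24} carried the discussion over to the unified skew-$t$ (SUT) family. These papers compare parameter values related by a linear map of the latent vector. They do not settle whether unrelated parameter values, or different generators, can produce the same law.

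The closest other work known to us concerns narrower or different models. \citet{MBM17} note the permutation ambiguity and discuss identifiability for a parametric hyperbolic generator, with zero thresholds and at most $d$ uncorrelated latent variables. \citet{GA12} estimate a SUN sub-model by weighted moments. \citet{LSSW26} estimate a normal law truncated by one unknown half-space. \citet{MKG13} estimate the centre of an unspecified symmetric population under selection bias.

In a selection model one wants to know how much of the answer comes from the assumed form of the population, which is never observed. We therefore leave the generator unspecified, and ask whether the selected sample reveals the whole mechanism: the number of tests, their thresholds, their correlations and their association with the observed variables.

\subsection{Basic facts on the SUE family and the aim of this paper}

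Let $(\bU_0,\bU_1)\in\R^m\times\R^d$ be a centred elliptical vector with positive definite dispersion matrix
\[
\begin{pmatrix}\bGa&\bLa\T\\ \bLa&\bOm\end{pmatrix},
\]
where $\bGa$ is a correlation matrix. Its density is proportional to $g(q)$, where $q$ is the Mahalanobis quadratic form. The \emph{generator} $g$ is any non-negative Borel function with $0<\int_0^\infty r^{(m+d)/2-1}g(r)\,dr<\infty$. The SUE distribution with parameter $\bth=(\bxi,\bOm,\bLa,\btau,\bGa)$ is the law of $\bY=\bxi+(\bU_1\mid\bU_0+\btau>\0)$. In the notation of \citet{WAAG23}, $\bLa=\boldsymbol{\omega}\boldsymbol{\Delta}$. We allow $m=0$.

Write $\bGa-\bLa\T\bOm^{-1}\bLa=\bsig\bR\bsig$, with $\bsig$ positive diagonal and $\bR=(\rho_{ij})$ a correlation matrix, and set
\[
Q(\by)=(\by-\bxi)\T\bOm^{-1}(\by-\bxi),\qquad
\bz(\by)=\bsig^{-1}\{\btau+\bLa\T\bOm^{-1}(\by-\bxi)\}.
\]
The triple $(Q,\bz,\bR)$ determines $\bth$ smoothly: if $\bz=\ba+\bB(\by-\bxi)$, then $\sigma_{ii}^{-2}=1+(\bB\bOm\bB\T)_{ii}$, and the other components follow. The density of $\bY$ is proportional to
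\begin{equation}\label{pdf}
f_{\bth,g}(\by)=|\bOm|^{-1/2}|\bR|^{-1/2}\int_{\bv\le\bz(\by)}g\{Q(\by)+\bv\T\bR^{-1}\bv\}\,d\bv .
\end{equation}
We call (\ref{pdf}) a \emph{SUE density} when the constant factor of $g$ is chosen to make its integral equal to one.

Three operations leave (\ref{pdf}) unchanged. The first replaces $\bth$ by
\[
\bth_\bP=(\bxi,\bOm,\bLa\bP\T,\bP\btau,\bP\bGa\bP\T)
\]
for a permutation matrix $\bP$. The second is the rescaling
\begin{equation}\label{scale}
(\bOm,\ \bLa,\ \btau,\ g(r))\longmapsto(c^2\bOm,\ c\bLa,\ \btau/c,\ c^{m+d}g(c^2r)),\qquad c>0 .
\end{equation}
We remove it by requiring $\tr\bOm=d$, and then say that $\bth$ is \emph{normalized}. The third alters $g$ below $r_*=\min\{\bu\T\bGa^{-1}\bu:\bu\ge-\btau\}$, the least value of $q$ on the selection region.

For $I\subseteq[m]=\{1,\dots,m\}$, let $\bLa_I$, $\btau_I$ and $\bGa_I$ be the blocks belonging to the latent variables in $I$. Given that these variables lie exactly at their thresholds, $\bxi+\bU_1$ has centre and dispersion matrix
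\[
\bxi_I=\bxi-\bLa_I\bGa_I^{-1}\btau_I,\qquad
\bOm_I=\bOm-\bLa_I\bGa_I^{-1}\bLa_I\T .
\]
We call $\bth$ \emph{regular} if
\begin{equation}\label{reg}
\text{there are no }I\ne J\text{ with }\bxi_I=\bxi_J\text{ and }\bOm_I\propto\bOm_J .
\end{equation}
For $d\ge2$ and every $m$, this holds for almost every $\bLa$, whatever the other parameters; see Section~\ref{s-reg}.

Suppose that $d\ge2$, that $\bth$ is regular and that $g$ has unbounded support. We prove that the law has no representation with fewer than $m$ latent variables, and that the three operations above give all those with exactly $m$ (Theorem~\ref{t-id}). On compact parameter sets the identification is Lipschitz stable, uniformly over competing generators (Theorem~\ref{t-stab}). Our main result, Theorem~\ref{t-est}, gives an estimator which finds $m$ and recovers the normalized $\bth$, up to permutation, at the parametric rate. The latent dimension may be arbitrarily larger than $d$.

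\section{Identifiability with an Unknown Generator}\label{s-id}

Differentiating (\ref{pdf}) along the contours of $Q$ leaves a sum of integrals of the same type, one for each latent variable, with different contours. We shall show that terms with different contours cannot cancel, whatever their generators. Until Section~\ref{s-dim} we take $d=2$.

\subsection{Integrals over the faces of the selection region}

For $I\subseteq[m]$ and $j\notin I$, put
\[
z^I_j=\frac{z_j-\bR_{jI}\bR_{II}^{-1}\bz_I}{(1-\bR_{jI}\bR_{II}^{-1}\bR_{Ij})^{1/2}},\qquad
Q_I=Q+\bz_I\T\bR_{II}^{-1}\bz_I .
\]
Let $\bz^I=(z^I_j)_{j\notin I}$, and let $\bR^I$ be the matrix of partial correlations given $I$ computed from $\bR$. The usual decompositions of a Mahalanobis form give
\[
Q_{I\cup j}=Q_I+(z^I_j)^2,\qquad
Q_I(\by)=c_I+(\by-\bxi_I)\T\bOm_I^{-1}(\by-\bxi_I),\qquad c_I=\btau_I\T\bGa_I^{-1}\btau_I .
\]
Define the \emph{face integral}
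\[
f_I[g](\by)=|\bOm|^{-1/2}|\bR^I|^{-1/2}\int_{\bv\le\bz^I(\by)}g\{Q_I(\by)+\bv\T(\bR^I)^{-1}\bv\}\,d\bv .
\]
The argument of $g$ is the value of $q$ on the face of the selection region where the constraints in $I$ are equalities. We write $f[g]=f_\emptyset[g]=f_{\bth,g}$, and note that $f_{[m]}[g]=|\bOm|^{-1/2}g(Q_{[m]})$.

Let $\varphi$ be a smooth function whose support is compact and at distance $\delta>0$ from the \emph{centres} $\bxi_J$, $J\subseteq[m]$. Put $k=m-|I|$. Polar coordinates give $\int\varphi f_I[g]=\int K^\varphi_I(\bth,r)g(r)\,dr$, where $K_I^\varphi=0$ for $r\le c_I$, and otherwise
\[
K^\varphi_I(\bth,r)=\frac{|\bOm_I|^{1/2}}{2|\bOm|^{1/2}}\,t^k\int_{\mathbb S^{k+1}}\varphi(\by)\,
1\{t(\bR^I)^{1/2}\bs_2\le\bz^I(\by)\}\,d\bs .
\]
Here $t=(r-c_I)^{1/2}$, $\bs=(\bs_1,\bs_2)\in\R^2\times\R^k$ and $\by=\bxi_I+t\bOm_I^{1/2}\bs_1$.

By dominated convergence, $K_I^\varphi$ is jointly continuous. Since $\varphi$ has compact support, $K_I^\varphi=o(r^{k/2})$ as $r\to\infty$, locally uniformly in $\bth$. The minimum of $q$ on the selection region is attained at a point whose $\by$-coordinate is some $\bxi_J$. By convexity, $q\ge r_*+(\by-\bxi_J)\T\bOm^{-1}(\by-\bxi_J)$ on that region, so that
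\begin{equation}\label{gap}
K_I^\varphi(\bth,r)=0\qquad\text{for } r\le r_*+\delta^2/\|\bOm\| .
\end{equation}

Limits of generators need not be functions. Call a signed Radon measure $\mu$ on $(r_*,\infty)$ \emph{admissible} if $\int_r^\infty t^{m/2}|\mu|(dt)<\infty$ for all $r>r_*$. Define $f_I[\mu]$, away from the centres, by $\langle f_I[\mu],\varphi\rangle=\int K_I^\varphi\,d\mu$. For $|I|\ge2$ we also use $f_I[\bar\mu]$, where $\bar\mu(dr)=\mu\{(r,\infty)\}\,dr$. Its kernel with respect to $\mu$ is $\int_0^rK_I^\varphi(\bth,t)\,dt$, which is continuous, is $o(r^{m/2})$ and satisfies (\ref{gap}). All these face integrals are signed measures of finite variation near infinity. Their derivatives are understood in the sense of Schwartz distributions.

A \emph{domain} is a connected open set $O\subset\R^2$ whose complement is compact and contains all the centres under consideration. A \emph{form} is a real quadratic polynomial $P$ on $\R^2$ with positive definite quadratic part. We write $P\sim\tilde P$ if $\tilde P=aP+b$ for constants $a,b$. Thus (\ref{reg}) says that the forms $Q_I$ are pairwise inequivalent. The vector field
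\[
X_P=(\partial_1P)\partial_2-(\partial_2P)\partial_1
\]
is tangent to the contours of $P$.

\begin{lemma}\label{l-face}
Let $\mu$ be admissible and let $O$ be a domain.
\begin{itemize}
\item[(a)] On $O$, we have $X_{Q_I}f_I[\mu]=\sum_{j\notin I}(X_{Q_I}z_j^I)\,f_{I\cup j}[\mu]$. The same holds for $\bar\mu$ if $|I|\ge2$.
\item[(b)] For $\varphi\in C_c^\infty(O)$, the pairing $\langle f[\mu],\varphi\rangle$ is continuously differentiable near $\bth$. Its derivative in the direction $\dot\bth$ is $\langle\dot f,\varphi\rangle$, where
\begin{equation}\label{score}
\dot f=-\tfrac12\tr(\bOm^{-1}\dot\bOm)f[\mu]+Vf[\mu]+\sum_i(\dot z_i-Vz_i)f_i[\mu]
+\sum_{i<j}\frac{\dot\rho_{ij}}{2(1-\rho_{ij}^2)^{1/2}}f_{ij}[\bar\mu],
\end{equation}
and the vector field $V=-\{\dot\bxi+\frac12\dot\bOm\bOm^{-1}(\by-\bxi)\}\T\nabla$ satisfies $VQ=\dot Q$.
\item[(c)] For $\epsilon>0$ and every generator $g$, we have $\int_{r_*+\epsilon}^\infty r^{m/2}g(r)\,dr\le C\int f_{\bth,g}$, where $C$ does not depend on $g$ and is locally bounded in $\bth$. If $\bth_n\to\bth$ and $\int f_{\bth_n,g_n}$ is bounded, a subsequence of $g_n(r)\,dr$ converges vaguely on $(r_*,\infty)$ to an admissible measure. Along it, the pairing in (b) and its derivative converge to those of the limit, when evaluated at any parameters tending to $\bth$.
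\item[(d)] Let $\mu\ge0$. No face integral vanishes identically on $O$ if $\mu$ has unbounded support, or if $O$ has finite complement and $\mu\{(c_{[m]},\infty)\}>0$.
\end{itemize}
\end{lemma}

\begin{proof}
First let $g$ be smooth with compact support, and put
\[
G(t,\bz,\bR)=|\bR|^{-1/2}\int_{\bv\le\bz}g(t+\bv\T\bR^{-1}\bv)\,d\bv .
\]
Fixing $v_j=z_j$ and completing the square gives $\partial G/\partial z_j=G(t+z_j^2,\bz^{j},\bR^{j})$. Together with $X_{Q_I}Q_I=0$, this proves (a). With $\bar g(r)=\int_r^\infty g$, direct differentiation gives the elliptical version \citep{JPP83} of the identity of \citet{P54},
\[
\frac{\partial}{\partial\rho_{ij}}\{|\bR|^{-1/2}g(t+\bv\T\bR^{-1}\bv)\}
=\frac12\frac{\partial^2}{\partial v_i\partial v_j}\{|\bR|^{-1/2}\bar g(t+\bv\T\bR^{-1}\bv)\}.
\]
This accounts for the last sum in (\ref{score}). Since $\dot Q=VQ$, the contribution of $\dot Q$ equals $Vf-\sum_i(Vz_i)f_i$, and (\ref{score}) follows. As $g$ is arbitrary, (a) and the integral of (\ref{score}) along a segment of parameters are identities between continuous kernels. They can therefore be integrated against $\mu$.

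For (c), polar coordinates give $\int f_{\bth,g}=\frac12\int r^{m/2}s(\bth,r)g(r)\,dr$, where $s$ is the solid angle of the selected part of the contour $q=r$. The selection region is convex, and both it and its recession cone have non-empty interior. Hence $s$ is positive and jointly continuous for $r_*<r\le\infty$, which proves the bound. The convergence statements follow from vague compactness, since the kernels are jointly continuous, satisfy (\ref{gap}) and are $o(r^{m/2})$.

For (d), it suffices to find a point in the relative interior of the face with $\by\in O$ and with $q$ in the support of the measure. On the part of the face lying over a half-plane contained in $O$, the form $q$ takes all large values. This settles the first case. In the second, the face is convex and unbounded and contains a point with $q=c_{[m]}$. Its relative interior therefore meets every contour $q=r>c_{[m]}$ in a non-empty relatively open set, which has infinitely many $\by$-coordinates.
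\end{proof}

\subsection{Separation of terms with different contours}

The argument of this subsection is algebraic. It is in the spirit of the independence proofs for iterated integrals \citep{C77}. It uses two standard devices: passage to a critical quotient of a Noetherian module \citep{MR01}, and the decomposition underlying Kashiwara's theorem \citep{C95}.

We begin with two remarks on a form $P$ and a non-constant real affine function $z$. Both are checked in coordinates where $P=\|\by\|^2+c$; an affine change of coordinates only multiplies $X_P$ by a constant. First, $X_Pz$ is a non-constant real affine function which is not a multiple of $z$. Second, for real affine $\tilde z$,
\begin{equation}\label{pm}
P+z^2\sim P+\tilde z^2\quad\Longrightarrow\quad\tilde z=\pm z .
\end{equation}
Indeed, both quadratic parts have smallest eigenvalue one, so $(z-\tilde z)(z+\tilde z)$ is constant.

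Let $\cA$ be the ring of complex rational functions of $\by$ whose denominators are products of real affine functions. Let $\cD=\cA[\partial_1,\partial_2]$ be the ring of differential operators with coefficients in $\cA$. It is left Noetherian, because its associated graded ring is a polynomial ring over $\cA$. A module will mean a left $\cD$-module. The module $\cA$ is simple, since a non-zero submodule contains a non-zero polynomial and hence contains $1$.

Call a module \emph{trivial} if it has a finite composition series, possibly empty, with all factors isomorphic to $\cA$. Submodules, quotients and extensions of trivial modules are trivial. Call $L$ \emph{critical} if it is not trivial, but $L/L_1$ is trivial for every non-zero submodule $L_1$. By the Noetherian property, every finitely generated non-trivial module has a critical quotient. A critical module has no non-zero trivial submodule. In particular, it has no non-zero element killed by both $\partial_1$ and $\partial_2$.

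Let $L^P=\{h\in L:X_Ph=0\}$. For $h\in L^P$ there is a unique $h'\in L$ with $\partial_ih=(\partial_iP)h'$ for $i=1,2$, and equality of mixed derivatives gives $h'\in L^P$. Thus $h$ behaves as a function of $P$, and $\cA L^P$ is a submodule.

Choose a complex affine coordinate $\zeta$ with $P=\zeta\bar\zeta+c$, and write $\partial,\bar\partial$ for the corresponding derivatives. Then $X_P$ is a multiple of $\zeta\partial-\bar\zeta\bar\partial$, whose eigenvalues we call \emph{weights}. A polynomial of weight $n\ge0$ has the form $\zeta^np(P)$, and one of weight $-n$ has the form $\bar\zeta^np(P)$. We shall use three facts about $h\in L^P$.
\begin{itemize}
\item[(F1)] If $L$ is trivial, then $h^{(k)}=0$ for large $k$. Indeed, $X_P$ raises the order of a pole along a real line, so $\cA^P=\C[P]$; now use induction on the length of $L$.
\item[(F2)] If $L$ is critical and $h\ne0$, then $h'\ne0$.
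\item[(F3)] The ideal of polynomials killing $h$ is stable under $X_P$, so it contains the weight components of its members. If it is non-zero, it contains a non-zero polynomial in $P$.
\end{itemize}

\begin{lemma}\label{l-crit}
Let $L$ be a critical module, and let $P$ and $Q$ be any two forms.
\begin{itemize}
\item[(a)] If $P\not\sim Q$, then $L^P=0$ or $L^Q=0$.
\item[(b)] Let $P=Q+z^2$, with $z$ real affine and non-constant. If $u\in L^P$, $v\in L$ and $X_Qv=(X_Qz)u$, then $u=0$.
\item[(c)] Let $V$ be a real affine vector field. If $h\ne0$ and both $h$ and $Vh$ lie in $L^P$, then $VP=aP+b$ for some constants $a,b$.
\end{itemize}
\end{lemma}

\begin{proof}
We prove (a) and (b) together, by contradiction. For (a), take non-zero $u\in L^P$ and $v\in L^Q$. For (b), suppose $u\ne0$, so that $v\neq0$. In the latter case choose affine coordinates $(x,z)$ with $Q=x^2+\pi(z)$, and put
\[
D=(2x)^{-1}\partial_x,\qquad T=\partial_z-\pi'(z)D,\qquad Z=T-2zD .
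\]
Up to a common constant, $X_Q=2xT$ and $X_P=2xZ$. The hypotheses of (b) therefore read $Tv=u$ and $Zu=0$. The operator $D$ commutes with $z$, $T$ and $Z$, and acts as $h\mapsto h'$ on the kernels of $T$ and of $Z$.

\emph{We may assume that $u$ and $v$ lie in any prescribed non-zero submodule $L_1$.} For (a), apply (F1) in $L/L_1$ and replace $u,v$ by high derivatives, which are non-zero by (F2). For (b), (F1) gives $D^ku\in L_1$ for some $k$. Then $T$ kills $D^kv$ modulo $L_1$, and (F1) applies again. We replace $(u,v)$ by $(D^lu,D^lv)$ with $l$ large.

\emph{Case 1: no non-zero element of $L$ is killed by a non-zero polynomial.}
Assume $v\in\cA L^P$, and let $L_0=\C[\by]L^P$, which is stable under $\partial_1$ and $\partial_2$. Finitely many elements of $L^P$ generate a torsion-free, hence free, $\C[P]$-module. A basis of it remains independent over $\C[\by]$, as one sees by splitting a relation into weights. So every finite subset of $L_0$ lies in a free $\C[\by]$-submodule of $L_0$.

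We claim that $v\in L_0$. Write $v=w/p$, with $w\in L_0$ and $p$ a product of real affine functions of least possible degree. Suppose $p=\ell^kp_1$, where $k\ge1$ and the non-constant affine function $\ell$ does not divide $p_1$. Then
\[
\ell^{k+1}p_1^2X_Qv=\ell\{p_1X_Qw-(X_Qp_1)w\}-kp_1(X_Q\ell)w .
\]
As $X_Qv\in L_0$, we get $p_1(X_Q\ell)w\in\ell L_0$. The prime $\ell$ does not divide $p_1X_Q\ell$, so freeness gives $w\in\ell L_0$. This contradicts the choice of $p$ and proves the claim.

Thus $v$ is a finite sum of weight components $\zeta^nh$ or $\bar\zeta^nh$, with $h\in L^P$. The operator $\bar\partial$ kills no non-zero component. For the first kind, $\bar\partial(\zeta^nh)=\zeta^{n+1}h'\ne0$. The second kind reduces to the first on multiplying by $\zeta^n$. The same holds for $\partial$, by symmetry. Write
\[
Q=\alpha\zeta^2+\beta\zeta+\gamma\zeta\bar\zeta+\bar\beta\bar\zeta+\bar\alpha\bar\zeta^2+\text{const}.
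\]
Then $X_Q$ is a non-zero multiple of
\[
2\alpha\zeta\bar\partial+\beta\bar\partial+\gamma(\bar\zeta\bar\partial-\zeta\partial)-\bar\beta\partial-2\bar\alpha\bar\zeta\partial ,
\]
whose five terms change the weight by $2,1,0,-1,-2$. In (a) we have $(\alpha,\beta)\ne(0,0)$, and the highest component of $v$ shows that $X_Qv\ne0$. In (b) we have $\alpha\ne0$, so $X_Qv$ has two non-zero components whose weights differ by at least four. But $(X_Qz)u$ has only the weights $-1,0,1$. Both conclusions are contradictions.

\emph{Case 2: some non-zero element of $L$ is killed by a non-zero polynomial.}
The elements killed by some non-zero polynomial form a submodule, because $pw=0$ implies $p^2\partial_iw=0$. We may assume that it contains $u$. By (F3), a non-zero polynomial in $P$ then kills $u$. The elements with this last property also form a submodule $L_1$, and we may assume $u,v\in L_1$.

In (a), (F3) shows that $v$ is killed by non-zero polynomials $p_1(P)$ and $p_2(Q)$. These have no common factor. Indeed, an irreducible common factor would divide some $P-a$ and some $Q-b$. If it is quadratic, then $P\sim Q$. If it is linear, both conics are degenerate, so $a$ and $b$ are real and the conjugate factor is also common; again $P\sim Q$. Hence $p_1(P)$ and $p_2(Q)$ have finitely many common zeros in $\C^2$. Every point of $\C^2$ is a zero of a non-zero real affine function. By the Nullstellensatz, a product of such functions kills $v$. This product is invertible in $\cA$, so $v=0$, a contradiction.

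In (b), $L_1$ is the direct sum of the generalized eigenspaces of multiplication by $P$, and these are submodules. After projecting on one of them, we may assume that $u\ne0$ and that a power of $s=P-a$ kills $u$ and $v$. We have $Ds-sD=1$, so $s^jD^jw=(-1)^jj!\,w$ whenever $sw=0$. Induction on the power of $s$ then gives unique finite expansions
\[
u=\sum_{j\ge0}D^ju_j,\qquad v=\sum_{j\ge0}D^jv_j,\qquad su_j=sv_j=0 .
\]
Both $z$ and $Z$ commute with $s$ and $D$. Hence $Zu=0$ and $(Z+2zD)v=u$ give
\[
Zu_j=0,\qquad u_j=Zv_j+2zv_{j-1},\qquad v_{-1}=0 .
\]
Let $Bw=-Z\{(2z)^{-1}w\}$. By the second equation, $\sum_jB^ju_j$ telescopes to zero. By the first, and $Zz-zZ=1$, the term $B^ju_j$ is a positive multiple of $z^{-2j}u_j$. These terms belong to the distinct eigenvalues $-2j$ of $zZ$, so each of them is zero. Thus $u=0$, a contradiction.

Finally consider (c). Since $Vh=(VP)h'$, the polynomial $p=X_P(VP)$ kills $h'$. It is real, has degree at most two, and has no component of weight zero. If $p\ne0$, then by (F3) both $\zeta^2$ and $\bar\zeta^2$ kill $h'$. So does the invertible element $(\zeta+\bar\zeta)^3$, contrary to (F2). Hence $p=0$, which is the assertion.
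\end{proof}

We now encode Lemma~\ref{l-face}(a). A \emph{$P$-tree} with root $w$ in a module is defined recursively, with finite depth, by a relation
\[
X_Pw=\sum_z(X_Pz)\,w_z .
\]
The sum is finite and possibly empty. It runs over non-constant real affine functions, no two equal up to sign, and each \emph{child} $w_z$ is the root of a $(P+z^2)$-tree. The \emph{nodes} of the tree are $w$ and the nodes of these subtrees. The image of a tree in a quotient module is a tree.

To place the face integrals in a module, fix a domain $O$. Fix also a linear space $\cS\subseteq C_c^\infty(O)$ which is stable under differentiation and multiplication by polynomials, and on which no non-zero Schwartz distribution vanishes. Take the sequences of complex Schwartz distributions on $O$, modulo those tending to zero against every member of $\cS$. Invert the non-zero real affine functions formally, extending derivatives by the quotient rule, and call the resulting module $\cF$. A single distribution is regarded as a constant sequence. It is zero in $\cF$ exactly when a product of non-zero real affine functions kills it. Non-constant sequences and spaces $\cS\ne C_c^\infty(O)$ are needed only in Section~\ref{s-est}.

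By Lemma~\ref{l-face}(a), $f_I[\mu]$ is the root of a $Q_I$-tree in $\cF$, with children
\begin{equation}\label{child}
w_z=\sum_{j:\,z_j^I=z}f_{I\cup j}[\mu]-\sum_{j:\,z_j^I=-z}f_{I\cup j}[\mu] .
\end{equation}
The same is true of any linear combination of face integrals having a common form, even if they come from different models. If $\bth$ is regular, the $z^I_j$, $j\notin I$, are non-constant and distinct up to sign. The nodes are then just the $f_J[\mu]$ with $J\supseteq I$.

\begin{lemma}\label{l-tree}
(a) In a critical module $L$, the root of a $P$-tree lies in $L^P$ and all its other nodes are zero.

(b) Consider the tree of a linear combination $w$ of face integrals with a common form. If its nodes lie in a trivial submodule of $\cF$, they all vanish on $O$. In particular, they all vanish on $O$ if $w$ does.
\end{lemma}

\begin{proof}
(a) By induction on the depth, $w_z\in L^{P+z^2}$ and all deeper nodes vanish. By (\ref{pm}) and Lemma~\ref{l-crit}(a), at most one child is non-zero. By Lemma~\ref{l-crit}(b), none is.

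(b) By induction the children vanish on $O$, so $X_Pw=0$ on $O$, where $P$ is the common form. By (F1), $w^{(k)}=0$ in $\cF$ for some $k$. Hence all partial derivatives of $w$ of order $2k$ vanish in $\cF$. So $w$ is locally a polynomial outside finitely many lines, and this is a polynomial in $P$.

The centre of $P$ is not in $O$. Thus $X_Pw=0$ means that, near every point of $O$, $w$ is a distribution in the single variable $P$. No arc of an ellipse is contained in finitely many lines, so $w$ is locally a polynomial throughout $O$. As $O$ is connected and $w$ has finite variation near infinity, $w=0$.

If $w$ is known to vanish, (a) shows that the module generated by the nodes has no critical quotient. It is therefore trivial.
\end{proof}

\subsection{The bivariate case}

Let $r_O$ be the infimum of $q$ over the points of the selection region with $\by\in O$. For test functions supported in $O$, all the kernels vanish when $r\le r_O$. A tilde marks the quantities belonging to a second model.

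\begin{lemma}\label{l-biv}
Let $\mu\ge0$ and $\tilde\mu\ge0$ be admissible for $\bth$ and $\tilde\bth$. Suppose that $f[\mu]=\tilde f[\tilde\mu]$ on a domain $O$, and that no $f_I[\mu]$ vanishes identically there. Then $\tilde Q\sim Q$. If $\tilde Q=Q$ and $\bth$ is regular, then $\tilde m\ge m$. If also $\tilde m=m$, then $\tilde\bth=\bth_\bP$ for some $\bP$, and $\tilde\mu=\mu$ on $(r_O,\infty)$.
\end{lemma}

\begin{proof}
The nodes of the two trees generate a module which is non-trivial, by Lemma~\ref{l-tree}(b). In a critical quotient $L$, the common root is the only node that can be non-zero, and it lies in $L^Q\cap L^{\tilde Q}$. Lemma~\ref{l-crit}(a) gives $\tilde Q\sim Q$.

Now let $\tilde Q=Q$ and let $\bth$ be regular. By Lemma~\ref{l-tree}(b), the children of $f[\mu]-\tilde f[\tilde\mu]$ vanish. Since $f_i[\mu]\ne0$, (\ref{child}) shows that each $z_i$ occurs up to sign among the $\tilde z_j$. Hence $\tilde m\ge m$. If $\tilde m=m$, we can relabel so that $\tilde z_i=\pm z_i$ and, with the same sign, $\tilde f_i[\tilde\mu]=\pm f_i[\mu]$. Both measures are non-negative, so the sign is $+$.

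Repeat this argument for $f_i[\mu]-\tilde f_i[\tilde\mu]$. It shows that $(\tilde z^i_j)_{j\ne i}$ is a rearrangement of $(z^i_j)_{j\ne i}$. Fix $i\ne j$, and let $\tilde z^i_j=z^i_k$ and $\tilde z^j_i=z^j_l$. Then $Q_{ik}=\tilde Q_{ij}=Q_{jl}$, and regularity forces $k=j$ and $l=i$. Now
\[
z^i_j+z^j_i=\Big(\frac{1-\rho_{ij}}{1+\rho_{ij}}\Big)^{1/2}(z_i+z_j),\qquad z_i+z_j\ne0,
\]
so $\tilde\rho_{ij}=\rho_{ij}$. Thus $\tilde\bth=\bth$ after relabelling.

Put $h=\mu-\tilde\mu$. By Lemma~\ref{l-tree}(b), every $f_I[h]$ vanishes on $O$. The case $I=[m]$ shows that $h$ vanishes above $\inf_OQ_{[m]}$. Suppose that the supremum $b$ of the support of $h$ exceeds $r_O$. Choose a maximal $I$ such that, for some $\by\in O$, the open ellipsoid
\[
E(\by)=\{\bv:Q_I(\by)+\bv\T(\bR^I)^{-1}\bv<b\}
\]
meets the orthant $\{\bv\le\bz^I(\by)\}$. The empty set has this property and $[m]$ does not, so $k=m-|I|\ge1$.

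By maximality, $E(\by)$ does not meet the boundary of the orthant for any $\by\in O$. Hence it lies inside the orthant for all $\by$ in some component $O_1$ of $O\cap\{Q_I<b\}$. On $O_1$, the face integral $f_I[h]$ is therefore a positive multiple of $H(Q_I)$, where
\[
H(t)=\int_{(t,\infty)}(r-t)^{k/2-1}h(dr).
\]
Since $O$ is connected and unbounded, $Q_I(O_1)$ contains an interval $(b-\epsilon,b)$. Thus $H=0$ almost everywhere on $(b-\epsilon,\infty)$. This Abel transform is injective: integrate it to the further order $1/2$ if $k$ is odd, and then differentiate. So $h=0$ on $(b-\epsilon,\infty)$, contrary to the definition of $b$.
\end{proof}

\subsection{Arbitrary dimension}\label{s-dim}

Now let $d\ge2$. If $\bA$ is a $2\times d$ matrix of rank two, then $\bA\bY$ is SUE, with parameter and generator
\[
\bth^\bA=(\bA\bxi,\bA\bOm\bA\T,\bA\bLa,\btau,\bGa),\qquad
g_2(r)=\int_{\R^{d-2}}g(r+\|\bx\|^2)\,d\bx .
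\]
For $d=2$ we read $g_2=g$. Neither $g_2$ nor $r_*$ depends on $\bA$.

Let $\cG$ be the countable set of such matrices with rational entries and operator norm less than one. A property holds for \emph{generic} $\bA$ if it holds outside the zero set of a non-zero polynomial. Finitely many such properties hold together on a dense subset of $\cG$.

Distinct vectors have distinct images under generic $\bA$. Also, if a symmetric matrix $\bB$ is not a multiple of a positive definite $\bOm$, then $\bA\bB\bA\T$ is not a multiple of $\bA\bOm\bA\T$ for generic $\bA$. To see this, take two rows $\ba\T$ with different ratios $\ba\T\bB\ba/\ba\T\bOm\ba$. In particular, if $\bth$ is regular, so is $\bth^\bA$ for generic $\bA$.

\begin{lemma}\label{l-lift}
Let $\bth$ and $\tilde\bth$ be normalized. Suppose that, for each $\bA\in\cG$, the hypotheses in the first two sentences of Lemma~\ref{l-biv} hold for $\bth^\bA$ and $\tilde\bth^\bA$. Then $\tilde\bxi=\bxi$ and $\tilde\bOm=\bOm$. If $\bth$ is regular, then $\tilde m\ge m$, and equality implies $\tilde\bth=\bth_\bP$ for some $\bP$.
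\end{lemma}

\begin{proof}
Lemma~\ref{l-biv} and the remarks above give $\tilde\bxi=\bxi$ and $\tilde\bOm\propto\bOm$. The normalization gives $\tilde\bOm=\bOm$. For regular $\bth$, the rest of Lemma~\ref{l-biv} applies to generic $\bA$, and gives $\tilde m\ge m$. If $\tilde m=m$ and $\tilde\bth$ differed from every $\bth_\bP$, then $\tilde\bth^\bA$ would differ from every $\bth_\bP^\bA$ for generic $\bA$. This contradicts the same lemma.
\end{proof}

\begin{theorem}\label{t-id}
Let $d\ge2$. Suppose that two SUE densities $f_{\bth,g}$ and $f_{\tilde\bth,\tilde g}$, with normalized parameters and latent dimensions $m$ and $\tilde m$, agree almost everywhere. Assume that $g$ is not almost everywhere zero on $(\btau\T\bGa^{-1}\btau,\infty)$. Then $\tilde\bxi=\bxi$ and $\tilde\bOm=\bOm$. If $\bth$ is regular, then $\tilde m\ge m$. If moreover $\tilde m=m$, then $\tilde\bth=\bth_\bP$ for a permutation matrix $\bP$, and $\tilde g=g$ almost everywhere on $(r_*,\infty)$.
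\end{theorem}

\begin{proof}
For each $\bA\in\cG$, let $O$ be the plane without the centres of the two margins. The condition on $g$ passes to $g_2$, so Lemmas~\ref{l-face}(d) and~\ref{l-lift} give the assertions about the parameters. Here $r_O=r_*$, so Lemma~\ref{l-biv} with generic $\bA$ gives $\tilde g_2=g_2$ on $(r_*,\infty)$. For $d>2$, $g_2$ is an Abel transform of $g$. It is inverted as in the proof of that lemma, the integrals converging by the definition of a generator.
\end{proof}

The condition on $g$ holds whenever $\btau=\0$ or $g$ has unbounded support. No regularity is required of $\tilde\bth$.

\section{Stability and Estimation}\label{s-est}

\subsection{A change of parameter cannot be imitated by the generator}

With an infinite-dimensional nuisance parameter, identifiability alone gives no rate. We must also show that the effect of a small change of $\bth$ is not a limit of changes of $g$. This is the reason for admitting sequences in $\cF$.

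\begin{lemma}\label{l-inf}
Let $d=2$, let $\bth$ be regular, and let $\mu(dr)=g(r)\,dr$ for a generator with unbounded support. Let $\dot f$ be given by (\ref{score}). Suppose that there are admissible signed measures $h_n$ with $\langle f[h_n],\varphi\rangle\to\langle\dot f,\varphi\rangle$ for all $\varphi\in\cS$. Then $\dot\bth$ is a multiple of the scale direction $(\0,2\bOm,\bLa,-\btau,\0)$.
\end{lemma}

\begin{proof}
The directions satisfying the hypothesis form a linear space. It contains the scale direction, as one sees by taking difference quotients in (\ref{scale}). If $\dot Q$ is a multiple of $Q$, we subtract a multiple of the scale direction to get $\dot Q=0$, and hence $V=0$. As $\dot Q(\bxi)=0$, we may thus assume that either $V=0$, or $VQ$ is not of the form $aQ+b$. We must show that $\dot\bth=\0$.

Let $u\in\cF$ be the class of the sequence $f[h_n+\frac12\tr(\bOm^{-1}\dot\bOm)\mu]$. Lemma~\ref{l-face}(a) holds for each term, so $u$ is the root of a $Q$-tree. By (\ref{score}),
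\begin{equation}\label{rel}
u=Vf[\mu]+\sum_i\ell_if_i[\mu]+\sum_{i<j}b_{ij}f_{ij}[\bar\mu]\qquad\text{in }\cF,
\end{equation}
where $\ell_i=\dot z_i-Vz_i$ is real affine and $b_{ij}$ is a positive multiple of $\dot\rho_{ij}$.

List the following trees: that of $u$; that of $f[\mu]$ if $V\ne0$; those of the $f_i[\mu]$ with $\ell_i\ne0$; and those of the $f_{ij}[\bar\mu]$ with $b_{ij}\ne0$. If $\dot\bth\ne\0$, the list contains a tree other than the first. By Lemmas~\ref{l-face}(d) and~\ref{l-tree}(b), the nodes of the listed trees then generate a non-trivial module. Let $L$ be a critical quotient of it.

By Lemma~\ref{l-tree}(a), $L$ is generated by the roots, and each root is killed by the vector field of its form. The forms $Q$, $Q_i$ and $Q_{ij}$ are pairwise inequivalent. By Lemma~\ref{l-crit}(a), all the roots which are non-zero in $L$ therefore belong to one of these forms.

If that form is $Q_i$ or $Q_{ij}$, then (\ref{rel}) reduces to $\ell_if_i[\mu]=0$ or $b_{ij}f_{ij}[\bar\mu]=0$. The coefficient is invertible in $\cA$, so the root is zero. If the form is $Q$, then (\ref{rel}) reduces to $u=Vf[\mu]$. For $V=0$ this gives $u=0$. For $V\ne0$, Lemma~\ref{l-crit}(c) gives $f[\mu]=0$, and then $u=0$. In every case $L=0$, which is impossible.
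\end{proof}

\subsection{A distance and a stability inequality}

Let $d\ge2$. The normalized parameters with a given latent dimension form an open convex subset of an affine space, on which we use the Euclidean norm. Let $\Theta$ be a compact, permutation-invariant set of such parameters. Let $\cM(\Theta)$ consist of the pairs $(\tilde\bth,\tilde g)$, with $\tilde\bth\in\Theta$ and $\tilde g$ a generator, such that $\int f_{\tilde\bth,\tilde g}\le2$. Allowing masses other than one spares us a normalizing constant.

We attach to $\Theta$ a map $\Psi:\R^d\to\ell^2$. Let
\[
O=\{\by\in\R^2:\|\by\|>1+\max\nolimits_{\Theta,I}\|\bxi_I\|\}.
\]
Choose $\chi_1,\chi_2,\ldots\in C_c^\infty(O)$ without a common zero in $O$. Let $\cS$ be the span of the countably many functions $\by^\alpha\partial^\beta\chi_j$. This space has the properties required in Section~\ref{s-id}, because a compactly supported distribution is determined by its moments. Enumerate as $(\bA_l,\varphi_l)$ the pairs formed by a member of $\cG$ and one of these functions, and set
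\[
\Psi(\by)=\big(w_l\varphi_l(\bA_l\by)\big)_{l\ge1},\qquad
\eta(\tilde\bth,\tilde g)=\int\Psi f_{\tilde\bth,\tilde g}\ \in\ell^2 .
\]

The weights $w_l>0$ are chosen as follows. By (\ref{gap}) and compactness, there are $\epsilon,\epsilon_1>0$, independent of $l$, such that the kernels of the margins of $\bth'$ vanish below $r_*(\tilde\bth)+\epsilon_1$ whenever $\tilde\bth\in\Theta$ and $\|\bth'-\tilde\bth\|\le\epsilon$. By Lemma~\ref{l-face}(b,c), we can then take $w_l$ so small that $w_l\sup|\varphi_l|\le2^{-l}$ and
\begin{equation}\label{dom}
\|\nabla_{\bth'}\eta_l(\bth',\tilde g)\|\le2^{-l}
\qquad\text{whenever }(\tilde\bth,\tilde g)\in\cM(\Theta),\ \|\bth'-\tilde\bth\|\le\epsilon .
\end{equation}
In particular $\|\Psi\|\le1$.

Fix a SUE density $f_{\bth,g}$, with $\bth$ regular and normalized and $g$ of unbounded support. Put $\eta_0=\eta(\bth,g)$. When $\bth\in\Theta$, let $J$ be the derivative of $\eta(\cdot,g)$ at $\bth$, acting on directions with $\tr\dot\bOm=0$. Let $\cV$ be the closed span of $\eta(\bth,\tilde g)$ over all generators $\tilde g$, and let $\Pi$ be the orthogonal projection on $\cV^\perp$.

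\begin{lemma}\label{l-exp}
Let $(\bth_n,g_n)\in\cM(\Theta)$ satisfy $\eta(\bth_n,g_n)\to\eta_0$. Assume that $\Theta$ has latent dimension $m$, or that all its members are regular. Then $\bth\in\Theta$ and, after relabelling the latent variables, $\bth_n\to\bth$. Moreover,
\begin{equation}\label{exp}
\eta(\bth_n,g_n)=\eta(\bth,g_n)+J(\bth_n-\bth)+o(\|\bth_n-\bth\|),
\end{equation}
and $\Pi J$ is injective.
\end{lemma}

\begin{proof}
Let $\mu$ and $\mu_n$ be the measures given by the marginal generators of $g$ and $g_n$. By Lemma~\ref{l-face}(c), every subsequence has a further one along which $\bth_n\to\tilde\bth\in\Theta$ and $\mu_n\to\tilde\mu$ vaguely. For each $\bA\in\cG$, the margins given by $(\bth^\bA,\mu)$ and $(\tilde\bth^\bA,\tilde\mu)$ agree against $\cS$, and hence on $O$. Delete from $O$ any centres of $\bth^\bA$.

By Lemma~\ref{l-face}(d), the first margin has unbounded support. So $\tilde\mu$ has unbounded support too, and Lemma~\ref{l-lift} applies with the two models in either order. Under either assumption on $\Theta$, it shows that the latent dimensions agree and that $\tilde\bth$ is a permutation of $\bth$. This proves the first assertion.

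In view of (\ref{dom}), the expansion (\ref{exp}) follows once we show that
\[
\nabla\eta_l(\bth_n',g_n)\to\nabla\eta_l(\bth,g)
\]
for every $l$ and every sequence $\bth_n'\to\bth$. Along a subsequence with $\mu_n\to\tilde\mu$, the left side tends to the gradient computed from $(\bth^{\bA_l},\tilde\mu)$. For generic $\bA\in\cG$, Lemma~\ref{l-biv} gives $\tilde\mu=\mu$ above the value $r_O$ of that margin, and below it the kernels vanish. So $\tilde\mu$ and $\mu$ give the same gradient for generic $\bA$. By continuity in $\bA$, they do so for every $\bA\in\cG$.

Finally, suppose that $J\dot\bth\in\cV$. Then there are differences of generators $h_n$ with $\eta(\bth,h_n)\to J\dot\bth$. Look at the coordinates belonging to a fixed generic $\bA$. By Lemma~\ref{l-inf}, $\dot\bth^\bA$ is a multiple of the scale direction at $\bth^\bA$. As this holds for generic $\bA$, the matrix $\dot\bOm$ is a multiple of $\bOm$. Its trace is zero, so $\dot\bOm=\0$. Hence $\dot\bth^\bA=\0$ for generic $\bA$, and $\dot\bth=\0$.
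\end{proof}

\begin{theorem}\label{t-stab}
Let $d\ge2$, and let $f_{\bth,g}$ be a SUE density with $\bth$ regular and normalized and $g$ of unbounded support. Let $\Theta$ be a compact, permutation-invariant set of normalized parameters with the same latent dimension. There is a constant $c>0$ such that, for all $(\tilde\bth,\tilde g)\in\cM(\Theta)$,
\[
\int|f_{\tilde\bth,\tilde g}-f_{\bth,g}|\ \ge\ \|\eta(\tilde\bth,\tilde g)-\eta_0\|\ \ge\ c\min_\bP\|\tilde\bth_\bP-\bth\| .
\]
\end{theorem}

\begin{proof}
The first inequality holds because $\|\Psi\|\le1$. If the second fails, there is a sequence $(\bth_n,g_n)$ along which the minimum is positive and $\|\eta(\bth_n,g_n)-\eta_0\|$ is of smaller order. By Lemma~\ref{l-exp}, we may assume $\bth_n\to\bth$. Applying $\Pi$ to (\ref{exp}) gives $\Pi J(\bth_n-\bth)=o(\|\bth_n-\bth\|)$. This contradicts the injectivity of $\Pi J$.
\end{proof}

\subsection{The estimator}

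The regular normalized parameters with latent dimension $k$ form an open set. Exhaust it by compact permutation-invariant sets $\Theta_{k,j}$, $j\ge1$, each contained in the interior of the next. Arrange all the pairs $(k,j)$, $k\ge0$, in one fixed sequence. Searching through a countable family of compact sets is a classical route to consistency; see \citet{LS60}.

Given a sample $\bY_1,\dots,\bY_n$ and a pair $(k,j)$, use the map $\Psi$ attached to $\Theta_{k,j+1}$ to define
\[
M_n(\tilde\bth,\tilde g)=\Big\|\frac1n\sum_{i=1}^n\Psi(\bY_i)-\eta(\tilde\bth,\tilde g)\Big\| .
\]
The estimator has two steps.
\begin{itemize}
\item[1)] Let $(\hat m,\hat\jmath)$ be the first pair $(k,j)$ for which the infimum of $M_n$ over $\cM(\Theta_{k,j})$ is below $n^{-1/4}$. If there is none, take the first pair.
\item[2)] Let $(\hat\bth,\hat g)$ minimize the same $M_n$ over $\cM(\Theta_{\hat m,\hat\jmath+1})$, to within $1/n$.
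\end{itemize}
The choice in 2) can be made measurable by restricting it to a countable family with dense $\eta$-values. No bound on $m$ or on $\bth$ has to be known. We can now state the main result.

\begin{theorem}\label{t-est}
Let $d\ge2$, and let $\bY_1,\bY_2,\dots$ be independent with SUE density $f_{\bth,g}$. Assume that $\bth$ is regular and normalized, with latent dimension $m$, and that $g$ has unbounded support. Then $\Pr(\hat m=m)\to1$, and
\[
\sqrt n\,(\hat\bth_{\bP_n}-\bth)=O_p(1),
\]
where $\bP_n$ is a permutation bringing $\hat\bth$ closest to $\bth$. If $g>0$ almost everywhere on $(r_*,\infty)$, this sequence converges in distribution to a centred normal vector.
\end{theorem}

\begin{proof}
Let $(m,j_0)$ be the first pair with $\bth\in\Theta_{m,j_0}$. For each of the finitely many earlier pairs $(k,j)$, Lemma~\ref{l-exp} shows that $\|\eta-\eta_0\|$ is bounded away from zero on $\cM(\Theta_{k,j})$. For any fixed pair, the central limit theorem in $\ell^2$ shows that
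\[
Z_n=n^{-1/2}\sum_{i=1}^n\{\Psi(\bY_i)-\eta_0\}
\]
converges in law to a centred Gaussian element. So, with probability tending to one, the earlier pairs are rejected and $(m,j_0)$ is accepted. On this event,
\[
\|\eta(\hat\bth,\hat g)-\eta_0\|\le2n^{-1/2}\|Z_n\|+1/n .
\]
Theorem~\ref{t-stab} now gives the rate.

For the limit law we adapt the projection argument for minimum distance estimators \citep{P80}. Let $\cW$ be the sum of $\cV$ and the range of $J$; it is a closed subspace. Consider a deterministic sequence $Z_n\to Z$, and corresponding relabelled near-minimizers $(\bth_n,g_n)$. Put $W_n=\sqrt n\{\eta(\bth_n,g_n)-\eta_0\}$. As above, $\sqrt n(\bth_n-\bth)$ is bounded. By (\ref{exp}), the distance from $W_n$ to $\cW$ tends to zero.

Take a normalized direction $\ba$ and a bounded function $b$. Since $\bth$ is interior to $\Theta_{m,j_0+1}$, the pair $(\bth+n^{-1/2}\ba,(1+n^{-1/2}b)g)$ is eligible in step 2) for large $n$. By (\ref{dom}) and (\ref{exp}), its $\eta$-value is
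\[
\eta_0+n^{-1/2}\{J\ba+\eta(\bth,bg)\}+o(n^{-1/2}).
\]
The vectors in braces are dense in $\cW$. Indeed, as $g>0$, any generator $\tilde g$ is on $(r_*,\infty)$ the increasing limit of $\min(\tilde g,Ng)$. Hence $\limsup\|Z-W_n\|$ is at most the distance from $Z$ to $\cW$. By Pythagoras' theorem, $W_n$ converges to the projection of $Z$ on $\cW$.

Apply $\Pi$, and use (\ref{exp}) and the injectivity of $\Pi J$. This gives $\sqrt n(\bth_n-\bth)\to HZ$, for a bounded linear map $H$ which does not depend on the sequence. The argument holds along any subsequence, so the approximation is uniform on compact subsets of $\ell^2$. The random $Z_n$ are tight. Therefore $\sqrt n(\hat\bth_{\bP_n}-\bth)=HZ_n+o_p(1)$, and the result follows.
\end{proof}

Stability also has a consequence for the classical parametric families.

\begin{corollary}\label{c-fisher}
For $d\ge2$ and any $m$, the Fisher information of the SUN family is non-singular at every regular parameter. The same holds for the SUT family, with unknown degrees of freedom $\nu\in(0,\infty)$.
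\end{corollary}

\begin{proof}
By (\ref{scale}), these families are smoothly reparameterized by a normalized $\bth$ and a generator proportional to $e^{-\kappa r}$ or to $(\kappa+r)^{-(\nu+m+d)/2}$, with $\kappa>0$. Their densities are differentiable in $L^1$, since they are obtained by integrating a normal or $t$ density over a fixed orthant.

Suppose that the score vanishes in some non-zero direction. The permutations of a regular $\bth$ are distinct, so Theorem~\ref{t-stab} gives $\dot\bth=\0$. The derivative of the density is then $f_{\bth,bg}$, where
\[
b(r)=b_0+b_1r\qquad\text{or}\qquad b(r)=b_0+b_1(\kappa+r)^{-1}+b_2\log(\kappa+r),
\]
and $b$ is not constant. Such a function has a fixed non-zero sign for large $r$. By (\ref{pdf}), $f_{\bth,bg}(\by)\ne0$ for all large $\|\by\|$, a contradiction.
\end{proof}

\section{Further Remarks on the Assumptions}

\subsection{Regularity and ordering constraints}\label{s-reg}

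Let $d\ge2$, and fix $\bxi$, $\bOm$, $\btau$ and $\bGa$. For $I\ne J$, the condition $\bOm_I\propto\bOm_J$ is algebraic in $\bLa$, and it does not hold identically. Indeed, for $\bLa=\ba\bb\T$ with $\ba\ne\0$, it forces $\bb_I\T\bGa_I^{-1}\bb_I=\bb_J\T\bGa_J^{-1}\bb_J$, and these are different polynomials in $\bb$. So almost every $\bLa$ is regular. This applies in particular to the sub-model with $\btau=\0$ and $\bGa=\mathbf I_m$.

Every $\bLa$ of rank $m<d$ is regular. A non-zero vector annihilated by $\bLa\T$ shows that proportional $\bOm_I$ and $\bOm_J$ are equal, and the column space of $\bOm-\bOm_I$ determines $I$. In particular, for $m=1$ regularity means just $\bLa\ne\0$.

Some exceptional set is unavoidable. Take $m=2$, $\tau_1=\tau_2$ and two equal non-zero columns in $\bLa$. We use the ordering device familiar from exchangeable order statistics \citep{AG07}. By symmetry, the selection events
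\[
\{U_{01}+\tau_1>0,\ U_{02}+\tau_1>0\}\qquad\text{and}\qquad\{U_{01}+\tau_1>0,\ U_{02}-U_{01}>0\}
\]
give the same law for every generator. The second representation has a zero column in its skewness matrix, so it is not a permutation of the first.

\citet{WAAG23} proposed the constraint $\tau_1<\dots<\tau_m$. For $d\ge2$, Theorem~\ref{t-id} shows that it does identify a regular normalized $\bth$ in the model with $m$ latent variables and an unknown generator of unbounded support. When the true thresholds are distinct, ordering the estimated ones yields the permutation $\bP_n$ of Theorem~\ref{t-est} with probability tending to one.

\subsection{One observed variable is not enough}

\begin{proposition}\label{p-one}
Let $d=m=1$ and $b>0$. There is a generator $g$ with bounded support such that the SUE density $f(y)=\int_{-\infty}^{by}g(y^2+v^2)\,dv$, which has $\xi=\tau=0$, is symmetric about $1/2$.
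\end{proposition}

\begin{proof}
For $p\in L^1(0,\infty)$, define
\begin{align*}
Kp(y)&=\frac1\pi\int_0^{\pi/2}p\{y(1+b^2\sec^2\phi)^{1/2}\}\,d\phi,\\
Mp(y)&=Kp(y)+1\{y\le1\}+Kp(y-1)\,1\{y>1\}.
\end{align*}
The norm of $K$ is at most $1/(2\lambda)$, where $\lambda=(1+b^2)^{1/2}$, so $M$ is a contraction. It preserves the closed set of non-increasing functions which take values in $[0,2]$ and vanish beyond $\lambda/(\lambda-1)$. Let $p$ be its fixed point, and write $p(y)=\gamma\{(y,\infty)\}$ for a finite measure $\gamma$. Set
\[
g(r)=\frac1\pi\int_{a^2>r}(a^2-r)^{-1/2}\,\gamma(da).
\]
This is a generator with bounded support, since $\int g=(2/\pi)\int p$.

For almost every $y>0$, we have $f(y)+f(-y)=p(y)$ and $f(-y)=Kp(y)$; the second identity is an elliptical analogue of Craig's formula for the normal tail. By linearity, it suffices to check both when $\gamma$ is a unit mass at $a$. The two sides of the first then equal $1\{y<a\}$. Those of the second equal $\pi^{-1}\arccos\{by/(a^2-y^2)^{1/2}\}$ if $\lambda y<a$, and zero otherwise.

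Now $p=Mp$ gives $f=1$ on $(0,1)$, and $f(1+y)=Kp(y)=f(-y)$ for $y>0$. It remains to divide $g$ by $\int f$.
\end{proof}

This law is skew-elliptical with location $0$ and positive skewness parameter. By reflection, it is also skew-elliptical with location $1$ and negative skewness parameter. It is moreover elliptical, with location $1/2$ and no selection at all. By Theorem~\ref{t-id}, this cannot happen for $d\ge2$.

\section{Discussion}

With at least two observed variables, a regular parameter and a generator of unbounded support, ellipticity alone reveals the hidden selection mechanism. The permutations found by \citet{WAAG23} and the usual scale factor are then the only ambiguities of the parameter in a minimal representation. Not knowing the generator or the number of latent variables does not slow the rate of estimation.

The results have limits. The statements of Section~\ref{s-est} concern a fixed true law, and the constant in Theorem~\ref{t-stab} may be very small near non-regular parameters or for large $m$. The estimator was built to establish the rate. It uses only the observations outside a ball, and we claim neither efficiency nor computational convenience for it. We have also not classified the representations of a law with a non-regular parameter. Efficient and practical estimators are the natural next step; for the SUN and SUT families at regular parameters, Corollary~\ref{c-fisher} supplies the non-singular information on which such methods rely.

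\begin{thebibliography}{99}\small

\bibitem[Arellano-Valle and Azzalini(2006)]{AA06}
Arellano-Valle, R. B. and Azzalini, A. (2006). On the unification of families of skew-normal distributions. \emph{Scand. J. Statist.} 33, 561--574.

\bibitem[Arellano-Valle et~al.(2006)]{ABG06}
Arellano-Valle, R. B., Branco, M. D. and Genton, M. G. (2006). A unified view on skewed distributions arising from selections. \emph{Canad. J. Statist.} 34, 581--601.

\bibitem[Arellano-Valle and Genton(2007)]{AG07}
Arellano-Valle, R. B. and Genton, M. G. (2007). On the exact distribution of linear combinations of order statistics from dependent random variables. \emph{J. Multivariate Anal.} 98, 1876--1894.

\bibitem[Arellano-Valle and Genton(2010)]{AG10}
Arellano-Valle, R. B. and Genton, M. G. (2010). Multivariate unified skew-elliptical distributions. \emph{Chilean J. Statist.} 1, 17--33.

\bibitem[Azzalini and Capitanio(2014)]{AC14}
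Azzalini, A. and Capitanio, A. (2014). \emph{The Skew-Normal and Related Families}. Cambridge University Press.

\bibitem[Branco and Dey(2001)]{BD01}
Branco, M. D. and Dey, D. K. (2001). A general class of multivariate skew-elliptical distributions. \emph{J. Multivariate Anal.} 79, 99--113.

\bibitem[Chen(1977)]{C77}
Chen, K.-T. (1977). Iterated path integrals. \emph{Bull. Amer. Math. Soc.} 83, 831--879.

\bibitem[Coutinho(1995)]{C95}
Coutinho, S. C. (1995). \emph{A Primer of Algebraic $D$-Modules}. Cambridge University Press.

\bibitem[Gupta and Aziz(2012)]{GA12}
Gupta, A. K. and Aziz, M. A. (2012). Estimation of parameters of the unified skew normal distribution using the method of weighted moments. \emph{J. Stat. Theory Pract.} 6, 402--416.

\bibitem[Joag-Dev et~al.(1983)]{JPP83}
Joag-Dev, K., Perlman, M. D. and Pitt, L. D. (1983). Association of normal random variables and Slepian's inequality. \emph{Ann. Probab.} 11, 451--455.

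\bibitem[Le~Cam and Schwartz(1960)]{LS60}
Le Cam, L. and Schwartz, L. (1960). A necessary and sufficient condition for the existence of consistent estimates. \emph{Ann. Math. Statist.} 31, 140--150.

\bibitem[Liu et~al.(2026)]{LSSW26}
Liu, H., Sridharan, D. N., Steurer, D. and Wiedmer, M. (2026). Fast algorithms for learning a Gaussian under halfspace truncation with optimal sample complexity. arXiv:2606.27298.

\bibitem[Ma et~al.(2013)]{MKG13}
Ma, Y., Kim, M. and Genton, M. G. (2013). Semiparametric efficient and robust estimation of an unknown symmetric population under arbitrary sample selection bias. \emph{J. Amer. Statist. Assoc.} 108, 1090--1104.

\bibitem[McConnell and Robson(2001)]{MR01}
McConnell, J. C. and Robson, J. C. (2001). \emph{Noncommutative Noetherian Rings}, revised edition. American Mathematical Society.

\bibitem[Murray et~al.(2017)]{MBM17}
Murray, P. M., Browne, R. P. and McNicholas, P. D. (2017). Hidden truncation hyperbolic distributions, finite mixtures thereof, and their application for clustering. \emph{J. Multivariate Anal.} 161, 141--156.

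\bibitem[Plackett(1954)]{P54}
Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. \emph{Biometrika} 41, 351--360.

\bibitem[Pollard(1980)]{P80}
Pollard, D. (1980). The minimum distance method of testing. \emph{Metrika} 27, 43--70.

\bibitem[Wang et~al.(2023)]{WAAG23}
Wang, K., Arellano-Valle, R. B., Azzalini, A. and Genton, M. G. (2023). On the non-identifiability of unified skew-normal distributions. arXiv:2304.10445.

\bibitem[Wang et~al.(2024)]{WKAG24}
Wang, K., Karling, M. J., Arellano-Valle, R. B. and Genton, M. G. (2024). Multivariate unified skew-$t$ distributions and their properties. \emph{J. Multivariate Anal.} 203, 105322.

\end{thebibliography}

\end{document}
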